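# Polylogarithmic Staleness Hides Communication in Preemptible Training Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In data-parallel training, one step of gradient staleness is enough to overlap communication with computation. We ask how much staleness is needed when an iteration is an arbitrary directed acyclic graph of $m$ operators, with known fixed durations, on $k$ resources such as processors and links. Standard arguments use staleness $m-1$ to remove all stalls, or about $k/\varepsilon$ to come within a factor $1+\varepsilon$ of peak throughput. For fixed $k$, we reduce both bounds exponentially. If operators can be preempted at no cost, staleness $O(k^8\log^5m)$ attains peak throughput exactly, and staleness $\tilde O(k^8\log^4(1/\varepsilon))$ comes within $1+\varepsilon$ of it on graphs of any size. The first result also holds without preemption, with $O(\rho k^3\log m)$ extra staleness, where $\rho$ is the ratio of the longest to the mean duration. Conversely, for small $\varepsilon$, some chains require staleness $\Omega(k\log(1/\varepsilon))$. For fixed $k$, the worst-case staleness of preemptive pipelines is therefore $(\log(1/\varepsilon))^{\Theta(1)}$.

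## 1 Introduction

A distributed training job alternates between processors and network links, and a resource that waits for another is wasted. Staleness is a way to fill these gaps. If an iteration may start from slightly outdated weights, several iterations can be in flight, and one can compute while another communicates.

PipeSGD [2] does this with one step of staleness. Chen et al. [1] observed that even one step can damage accuracy. Their system, SAPipe, looks for the least staleness that keeps the pipeline from stalling. They treat sequential models under data parallelism and leave general graphs to future work.

One step suffices in their setting because all communication can follow all computation. That is no longer true when the model itself is partitioned. Under tensor parallelism [3], for example, communication occurs inside every layer, and later computation depends on it. This leads to a basic question:

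*How much staleness is needed to hide communication in an arbitrary training graph?*

Two answers are standard. Placing one iteration at each of the $m$ operators removes every stall. Alternatively, the queueing law for $N$ jobs on $k$ equally loaded resources gives a relative slowdown of $(k-1)/N$ [4, 5]. Both suggest that the last part of the stall is expensive to remove.

We show that it is exponentially cheaper. The reason is that all iterations run the same graph. At each time scale, the scheduler can cancel an imbalance between resources by slightly advancing iterations that are in a compute-heavy stretch and delaying those in a communication-heavy one. A graph may have arbitrarily many time scales, but they can be grouped into logarithmically many bands, with one control for each.

Our contributions, for graphs with known fixed durations, are the following:

- We design a multiscale scheduler that balances the demand on all resources (§3).
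- With free preemption, every graph runs without stall at staleness $O(k^8\log^5m)$. Preemption is unnecessary if the longest operator is within a constant factor of the mean (Theorem 1).
- With free preemption, stall $\varepsilon$ needs only staleness $\tilde O(k^8\log^4(1/\varepsilon))$, whatever the size of the graph (Theorem 2).
- Staleness $\Omega(k\log(1/\varepsilon))$ is necessary for small $\varepsilon$. No constant staleness suffices for all graphs, even with one processor and one link (Theorem 3).
- For smooth losses, bounded stochastic gradients and fixed $k$, SGD on any preemptible graph matches the standard error bound of an ideal machine, with no stall and no staleness, up to $\mathrm{polylog}(T)/T$ (Corollary 2).

## 2 Background

**Preliminaries.** A *training graph* is a directed acyclic graph of $m$ operators on $k\ge2$ resources, each of which is used. Operator $e$ needs time $p_e>0$ on one specified resource. The *load* of a resource is the total duration of its operators, and $W$ is the largest load. We write $\rho$ for the ratio of the longest duration to the mean duration. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

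A *schedule* executes copies $t=1,2,\dots$ of the graph, called iterations. A resource runs one operator at a time, and an operator starts only after its predecessors in the same iteration have finished. Let $\mathrm{fin}(t)$ be the time by which iterations $1,\dots,t$ have all finished.

**Staleness and stall.** A schedule has *staleness* $s$ if, for every $t$, no operator of iteration $t+s+1$ starts before $\mathrm{fin}(t)$. Each iteration can then read weights that miss only the preceding $s$ updates, and at most $N=s+1$ iterations are in flight. For a chain whose first operator reads a weight that its last operator updates, this condition is also necessary. The *stall* is

$$\liminf_{t\to\infty}\frac{\mathrm{fin}(t)}{tW}-1\ \ge\ 0 .$$

Zero stall means that all other work is hidden behind the busiest resource.

**The linear baseline.** Order the operators topologically, and in round $u$ run operator $e$ of iteration $u-e+1$, for every $e$. The operators of a round are independent, so a round takes time at most $W$. This gives zero stall at staleness $m-1$.

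## 3 Scheduler Design

The design has three parts.

**Lanes.** We restate scheduling as moving $N$ points forward along a periodic curve while keeping their sum constant (§3.1).

**Multiscale decomposition.** We split the curve into a few bands and find a control direction for each (§3.2).

**Phase control.** We place the points at random phases and use the controls to cancel the sampling error (§3.3).

Table 1: Notations

| Notation | Description | Notation | Description |
|---|---|---|---|
| $N=s+1$ | Number of lanes | $J$ | Number of bands |
| $d=k-1$ | Dimension of the imbalance | $n=dJ$ | Number of scalar controls |
| $w$ | Cumulative work | $h_j$ | Amplitude of band $j$ |
| $f$ | Imbalance of one lane | $a_j$ | Control direction of band $j$ |
| $S$ | Imbalance of all lanes | $\varphi_j$ | Control of band $j$ |

### 3.1 Lanes

We fix a topological order and treat the graph as a chain, which only adds constraints. We append dummy operators to make all loads equal, and scale time so that they equal 1. Throughout this section, $m$ includes the dummies. Let $\Lambda$ be a number such that every resource has an operator of duration at least $1/\Lambda$.

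A *layout* divides $[0,1]$ into $m$ consecutive arcs, one for each operator, and repeats with period 1. No work is done on the first half of an arc. The operator is executed along the second half. Let $w(x)\in\mathbb R^k$ be the cumulative work at position $x$, so that $w(0)=0$ and $w(x+1)=w(x)+\mathbf 1$. The *imbalance*

$$f=(w_1-w_k,\dots,w_d-w_k),\qquad d=k-1,$$

has period 1. Lane $i\in[N]$ has a position $x_i$. For integers $y\ge0$, it executes iteration $yN+i$ while crossing $[y,y+1]$. Put $S=\sum_if(x_i)$.

**Lemma 1.** *Let $x_1,\dots,x_N$ be continuous, nondecreasing and unbounded on $[0,\infty)$, with $x_1(0)=0$ and $x_1\ge\dots\ge x_N\ge x_1-1$. Suppose that, for every integer $y\ge1$, the total variation of $S$ in the $\ell_\infty$ norm until $x_1$ first reaches $y$ is at most $\alpha Ny$. Then some preemptive schedule has staleness $N-1$ and $\mathrm{fin}(t)\le(1+\alpha)(t+3N)$.*

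### 3.2 Multiscale Decomposition

We coarsen $f$ repeatedly until nothing is left. The differences $f_{j-1}-f_j$ are the bands.

**Lemma 2.** *There are a layout with smooth $w$, an integer $J\le1+d\log_2(2\Lambda)$, smooth 1-periodic maps $f_0=f,f_1,\dots,f_J=0$ and $a_1,\dots,a_J$ into $\mathbb R^d$, numbers $h_j\in[1/(2dm),2]$, and invertible $d\times d$ matrices $Q_j$ with the following properties, where $n=dJ$:*

*(a) $\|Q_j(f_{j-1}-f_j)\|_\infty\le h_j$ everywhere, and the entries of $Q_j^{-1}$ lie in $[-2,2]$.*

*(b) For $i\in\{j-1,j\}$, $\int_0^1\|Q_jf_i'\|_1\le d$, and $\|Q_jf_i'\|_1\le56n$ everywhere.*

*(c) $\|a_j\|_\infty\le2$ and $\sum_jh_j\|a_j'\|_1\le224dn$ everywhere.*

*(d) $\int_0^1f_i'a_j^\top=Q_j^{-1}$ whenever $i<j$.*

*(e) Every arc has length at least $1/(14nm)$, and $\|w'\|_1\le56kn$. The first two derivatives of $w$, $a_j$, $Q_jf_{j-1}$ and $Q_jf_j$ have entries of size at most $C(nm)^2$.*

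Property (d) says that a control has the same average effect on every finer approximation of $f$. Correcting one band therefore does not bias the finer bands.

### 3.3 Phase Control

Let $r_j=h_j/(448dn)$ and $B=\prod_j[-r_j,r_j]^d\subset\mathbb R^n$. For $\varphi\in B$ and $0\le i\le J$, define $X_i(y,\varphi)$ as the solution $x$ of

$$x-\sum_{j>i}\langle\varphi_j,a_j(x)\rangle=y. \tag{1}$$

By (c), the derivative of the left side, $\pi_i(x)=1-\sum_{j>i}\langle\varphi_j,a_j'(x)\rangle$, lies in $[1/2,3/2]$. So $X_i$ is smooth and increasing in $y$, and $X_i(y+1,\varphi)=X_i(y,\varphi)+1$. Define $q=(q_1,\dots,q_J)$ by

$$q_j=Q_j\big(f_{j-1}(X_{j-1})-f_j(X_j)\big),\qquad\text{so that}\qquad f(X_0)=\sum_jQ_j^{-1}q_j. \tag{2}$$

**Lemma 3.** *We have $\|q_j\|_\infty\le2h_j$. There is a vector $b$ such that $\int_0^1q(y,\varphi)\,dy=b+\varphi$ for all $\varphi\in B$.*

The mean response to the controls is thus exactly linear. Given phases $\omega_1,\dots,\omega_N$, define the lane positions and the sampling error by

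$$x_i=X_0(\theta+\omega_i,\varphi),\qquad Z(\theta,\varphi)=\frac1N\sum_{i=1}^Nq(\theta+\omega_i,\varphi)-b-\varphi .$$

By (2),

$$S=N\sum_jQ_j^{-1}(b_j+\varphi_j+Z_j). \tag{3}$$

To keep $S$ constant, it suffices to keep $\varphi+Z$ constant as $\theta$ advances.

**Algorithm 1** Multiscale phase control

1. Pad the graph and compute the decomposition of Lemma 2.
2. Draw $N$ independent uniform phases in $[0,1)$, and sort them so that $\omega_1\ge\dots\ge\omega_N$.
3. For each $\theta$, let $\varphi(\theta)$ be the fixed point of $\varphi\mapsto-Z(\theta,\varphi)$.
4. Move lane $i$ along $X_0(\theta+\omega_i,\varphi(\theta))$, and convert the motion to a schedule by Lemma 1.

## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 1.** *All iterations execute the same graph, and the durations are fixed and known.*

**Assumption 2.** *(Preemption) An operator may be split into finitely many pieces at no cost.*

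The last assumption is needed only for Corollary 2.

**Assumption 3.** *The objective $F$ is $L$-smooth, and $F(\mathbf x_0)-\inf F\le R_0$. Each iteration uses fresh samples to compute an unbiased gradient with variance at most $\sigma^2$ and norm at most $G$.*

### 4.2 Throughput Analysis

The upper bounds are proved in Appendix A and the lower bound in Appendix B.

**Theorem 1.** *Under Assumptions 1 and 2, every training graph has a schedule with zero stall and staleness*

$$s\le Ck^8\log^5m .$$

*Under Assumption 1 alone, it has a non-preemptive schedule with zero stall and staleness $s\le C(k^8\log^5m+\rho k^3\log m)$. In both cases $\mathrm{fin}(t)\le(t+3s+3)W$.*

**Remark 1.** Without preemption, a term linear in $\rho$ is necessary. Take a chain that alternates $u\ge2$ processor operators with $u$ link operators, starting on the processor. Give both resources load $W$, each link operator duration $W/u$, and one processor operator duration $W/2$. Then $\rho=u/2$. While the long operator runs, the link can serve at most $s$ operators. Zero stall therefore forces $s\ge\rho$.

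If a small stall is allowed, the size of the graph drops out.

**Theorem 2.** *Under Assumptions 1 and 2, for $0<\varepsilon\le1/4$, every training graph has a schedule with staleness*

$$s\le Ck^8\log^4(1/\varepsilon)\,\log\big(k\log(1/\varepsilon)\big)$$

*and $\mathrm{fin}(t)\le(1+\varepsilon)(t+3s+3)W$. In particular, its stall is at most $\varepsilon$.*

**Remark 2.** Here $N$ does not grow with $m$, and the fixed point in Algorithm 1 need not be unique. The proof follows a curve of solutions of a randomly shifted equation. It shows that lanes move backward only along a tiny part of this curve.

**Theorem 3.** *For every $k\ge2$ and $s\ge0$, there is a chain on at most $k$ resources on which every preemptive schedule with staleness $s$ has stall at least $\exp(-C(1+s/k))$.*

**Remark 3.** For $k=2$, the chain has equal loads. Divide its link durations by $1+\gamma$, where $\gamma>0$ is below the bound of Theorem 3. Zero stall is still impossible, since slowing such a schedule by $1+\gamma$ would give stall at most $\gamma$ on the original chain. So, unlike in data parallelism, **having less communication than computation does not guarantee full overlap at any fixed staleness**.

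**Corollary 1.** *Let $s^*(k,\varepsilon)$ be the least staleness at which every graph on at most $k$ resources has a preemptive schedule with stall at most $\varepsilon$. For all $\varepsilon$ below an absolute constant,*

$$ck\log(1/\varepsilon)\ \le\ s^*(k,\varepsilon)\ \le\ Ck^8\log^4(1/\varepsilon)\log\big(k\log(1/\varepsilon)\big).$$

### 4.3 Convergence Analysis

Consider SGD with updates $\mathbf x_t=\mathbf x_{t-1}-\eta g_t$, where $g_t$ is evaluated at $\mathbf x_{\max(0,t-1-s)}$.

**Corollary 2.** *Under Assumptions 1, 2 and 3, fix $\eta_0>0$ and take $\eta=\eta_0/\sqrt T$. For all large $T$, every training graph has a schedule that completes, within time $TW$, a number $T'$ of iterations satisfying*

$$\frac1{T'}\sum_{t=1}^{T'}\mathbb E\|\nabla F(\mathbf x_{t-1})\|^2\le\frac{2R_0}{\eta T}+L\eta\sigma^2+O\Big(\frac{\log^9T}{T}\Big).$$

*The hidden constant and the threshold on $T$ depend only on $k,L,G,R_0$ and $\eta_0$.*

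**Remark 4.** The first two terms are the standard bound for $T$ iterations with neither staleness nor stall. With stall of order $1/s$, the same analysis has an excess of order $1/(s\sqrt T)+s^2/T$, which is at best $T^{-2/3}$.

## 5 Related Work

**Overlap in distributed training.** TicTac [6] and ByteScheduler [7] reorder transfers without introducing staleness. PipeSGD [2] and SAPipe [1] use one step of staleness under data parallelism. PipeDream [8] keeps several iterations in flight across pipeline stages. Convergence analyses [1, 9, 10] take the delays as given. Our subject is how small the delays can be made.

**Cyclic scheduling.** Our model is a cyclic job shop with identical jobs and a cap on work in process [11, 12, 13]. Schedules that keep a stock of jobs at every operation attain peak throughput [12]. Product-form networks give slowdown $(k-1)/N$ for equal loads, whatever the route [4, 5]. For preemptive two-machine shops, Anderson et al. [14] guarantee an additive error of half a job length, which is again of relative order $1/N$ on $N$ iterations. We know of no earlier polylogarithmic bound for arbitrary routes.

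**Techniques.** Random phases in scheduling go back to Leighton et al. [15]. Keeping a sum of heights constant is a forward-only relative of the mountain-climbing problem [16]. Lemma 2 uses Auerbach bases and the determinant-doubling argument known from barycentric spanners [17]. We remove preemption by the packetization argument of Parekh and Gallager [18]. Words with widely separated frequencies appear in lower bounds for job shops [19] and for common subsequences [20], and were analyzed with martingales in [21]. Those constructions compare different words, whereas our chain must resist copies of itself. Its analysis is an entropy decrement in the spirit of Tao [22].

## 6 Conclusion

On a fixed number of resources, with known durations and free preemption, polylogarithmic staleness removes the stall from every training graph. No constant staleness does so, and the worst-case staleness for stall $\varepsilon$ lies between two powers of $\log(1/\varepsilon)$. We have not determined the exact power.

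## References

[1] Y. Chen, C. Xie, M. Ma, J. Gu, Y. Peng, H. Lin, C. Wu, Y. Zhu. SAPipe: Staleness-aware pipeline for data-parallel DNN training. NeurIPS, 2022.

[2] Y. Li et al. Pipe-SGD: A decentralized pipelined SGD framework for distributed deep net training. NeurIPS, 2018.

[3] M. Shoeybi et al. Megatron-LM: Training multi-billion parameter language models using model parallelism. arXiv:1909.08053.

[4] F. Baskett, K. Chandy, R. Muntz, F. Palacios. Open, closed, and mixed networks of queues with different classes of customers. J. ACM, 1975.

[5] J. Zahorjan, K. Sevcik, D. Eager, B. Galler. Balanced job bound analysis of queueing networks. Commun. ACM, 1982.

[6] S. Hashemi, S. Abdu Jyothi, R. Campbell. TicTac: Accelerating distributed deep learning with communication scheduling. arXiv:1803.03288.

[7] Y. Peng et al. A generic communication scheduler for distributed DNN training acceleration. SOSP, 2019.

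[8] D. Narayanan et al. PipeDream: Generalized pipeline parallelism for DNN training. SOSP, 2019.

[9] S. Stich, S. Karimireddy. The error-feedback framework: SGD with delayed gradients. JMLR, 2020.

[10] I. Ilin, P. Richtárik. Demystifying pipeline parallelism: First theory for PipeDream. arXiv:2606.03498.

[11] R. Roundy. Cyclic schedules for job shops with identical jobs. Math. Oper. Res., 1992.

[12] T. Boudoukh, M. Penn, G. Weiss. Scheduling jobshops with some identical or similar jobs. J. Scheduling, 2001.

[13] T. Kimbrel, M. Sviridenko. High-multiplicity cyclic job shop scheduling. Oper. Res. Lett., 2008.

[14] E. Anderson, T. Jayram, T. Kimbrel. Tighter bounds on preemptive job shop scheduling with two machines. Computing, 2001.

[15] F. Leighton, B. Maggs, S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. Combinatorica, 1994.

[16] J. Whittaker. A mountain-climbing problem. Canad. J. Math., 1966.

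[17] B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. STOC, 2004.

[18] A. Parekh, R. Gallager. A generalized processor sharing approach to flow control in integrated services networks: The single-node case. IEEE/ACM Trans. Netw., 1993.

[19] U. Feige, C. Scheideler. Improved bounds for acyclic job shop scheduling. Combinatorica, 2002.

[20] B. Bukh, J. Ma. Longest common subsequences in sets of words. SIAM J. Discrete Math., 2014.

[21] V. Guruswami, B. Haeupler, A. Shahrasbi. Optimally resilient codes for list-decoding from insertions and deletions. STOC, 2020.

[22] T. Tao. The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. Forum Math. Pi, 2016.

[23] L. Evans, R. Gariepy. *Measure Theory and Fine Properties of Functions*. 1992.

[24] J. Milnor. *Topology from the Differentiable Viewpoint*. 1965.

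# Appendix

## A Proofs

### A.1 Proof of Lemma 1

Cut $[0,\infty)$ into slices at every moment when a lane first reaches the end of an arc. Within a slice, each lane works on at most one operator. Put $U=\sum_iw(x_i)$, and let $\Delta$ denote the change over a slice. The work of the slice can be executed in time

$$\max_r\Delta U_r\le\Delta U_k+\|\Delta S\|_\infty .$$

Execute the slices in order, idling in place of dummy work and work at negative positions.

Lane $i$ works on iteration $yN+i$ only in slices that begin with $x_i\ge y$. At that point lanes $1,\dots,i$ have reached $y$ and the others have reached $y-1$. All iterations up to $(y-1)N+i$ have therefore finished, so the staleness is $N-1$.

Let $y=\lceil t/N\rceil$. When $x_1$ reaches $y+1$, the first $t$ iterations have finished. Every lane has stayed in $[-1,y+1]$, so the elapsed time is at most $N(y+2)+\alpha N(y+1)\le(1+\alpha)(t+3N)$. ∎

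### A.2 Proof of Lemma 2

**Partitions.** The increment of $f$ over an operator does not depend on the layout. We describe a partition of the chain into consecutive blocks by the set $P\subset[m]$ of first operators of blocks. For $e\in P$, let $D_e^P$ be the increment of $f$ over the block starting at $e$. For $e\notin P$, let $D_e^P=0$. Define

$$V_P(\xi)=\sum_e|\langle\xi,D_e^P\rangle| .$$

Merging blocks cannot increase $V_P$. For $P_0=[m]$, every coordinate vector has $V_{P_0}=2$.

Choose an operator of duration at least $1/\Lambda$ on each of the first $d$ resources. Let $P_*$ be the coarsest partition in which these operators are blocks. Then $|P_*|\le2d+1$, and

$$V_P(\xi)\ge\|\xi\|_1/\Lambda\qquad\text{whenever }P\supset P_*. \tag{4}$$

**Stage $j$.** Given $P=P_{j-1}\supset P_*$, let $Q_j$ maximize $|\det Q_j|$ among matrices whose rows have $V_P\le1$. Replacing row $l$ by $Q_j^\top u/V_P(Q_j^\top u)$ multiplies the determinant by $u_l/V_P(Q_j^\top u)$. By maximality,

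$$V_P(Q_j^\top u)\ge\|u\|_\infty\qquad\text{for all }u. \tag{5}$$

Taking $Q_j^\top u$ to be a coordinate vector shows that the entries of $Q_j^{-1}$ lie in $[-2,2]$.

Give each block of $P$ the size $\|Q_jD_e^P\|_\infty$. The sizes sum to at most $d$. Place the blocks in order on $[0,d)$ as half-open intervals of these sizes. For an integer $g\ge0$, mark the blocks that contain a multiple of $2^{-g}$. Let $P^g\subset P$ be the coarsest partition that contains $P_*$ and keeps every marked block as a block. Then

$$|P^g|\le2d+1+2d\,2^g\le5d\,2^g .$$

Each block of $P^g$ is either a block of $P$ or a run of unmarked blocks of total size at most $2^{-g}$.

Call $g$ *sufficient* if $V_{P^g}(Q_j^\top u)\ge\|u\|_\infty/2$ for all $u$. The unmarked blocks contribute at most $dm2^{-g}\|u\|_\infty$ to (5), so $g$ is sufficient once $2^g\ge2dm$. Take the least sufficient $g$, and set $h_j=2^{1-g}$ and $A_j=P^g$. Then $h_j\in[1/(2dm),2]$ and $h_j|A_j|\le10d$. If $g=0$, stop with $J=j$. Otherwise continue with $P_j=P^{g-1}$.

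**Number of stages.** If we continue, some $u$ has $V_{P_j}(Q_j^\top u)<\|u\|_\infty/2$. A row replacement then gives $|\det Q_{j+1}|>2|\det Q_j|$. We have $|\det Q_1|\ge2^{-d}$, while (4) and Hadamard's inequality give $|\det Q_j|\le\Lambda^d$. Hence $J\le1+d\log_2(2\Lambda)$.

**Control directions.** The convex set $\{\sum_e\alpha_eQ_jD_e^{A_j}:|\alpha_e|\le1\}$ has support function $V_{A_j}(Q_j^\top u)\ge\|u\|_\infty/2$. It therefore contains half of every coordinate vector. So there are vectors $a_{j,e}\in[-2,2]^d$, for $e\in A_j$, with

$$\sum_{e\in A_j}D_e^{A_j}a_{j,e}^\top=Q_j^{-1}. \tag{6}$$

**Layout.** Write $D_e^j=D_e^{P_j}$ for $j<J$, and $D_e^J=0$. Define

$$\mu_e=\frac1m+\frac{p_e}k+\sum_{j=1}^J\Big(\|Q_jD_e^{j-1}\|_1+\|Q_jD_e^j\|_1+h_j\mathbf 1\{e\in A_j\}\Big).$$

Then $\sum_e\mu_e\le2+12dJ\le14n$. Make the arc lengths proportional to $\mu_e$, so arc $e$ has length at least $\mu_e/(14n)$.

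Fix a smooth nondecreasing function that is 0 on $(-\infty,0]$, is 1 on $[1,\infty)$, and has slope at most 2. Use rescaled copies of it for all the following transitions.

- On the second half of arc $e$, $w$ gains $p_e$ in the appropriate coordinate, and $f_j$ gains $D_e^j$. We start from $f_j(0)=0$.
- On the first half of an arc $e\in A_j$, $a_j$ moves to $a_{j,e}$ from the value of the cyclically preceding block. Elsewhere $a_j$ is constant.

On arc $e$, a derivative is at most $56n/\mu_e$ times the corresponding increment. This gives the pointwise bounds in (b) and (c), since an increment of $a_j$ has $\ell_1$ norm at most $4d$. The integral bound in (b) holds because the rows of $Q_j$ have $V_{P_{j-1}}\le1$. Property (e) follows from $\mu_e\ge\max(1/m,p_e/k)$, because all the increments concerned have entries of size at most 4.

For (d), let $i<j$. Then $A_j\subset P_i$, and $a_j$ equals its block value wherever $f_i'\ne0$. The integral is therefore the left side of (6).

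For (a), let $j<J$. The maps $f_{j-1}$ and $f_j$ agree at the start of every block of $P_j$. They agree throughout the block if it is also a block of $P_{j-1}$. Otherwise, their difference is a combination, with coefficients in $[-1,1]$, of increments of total size at most $h_j$. For $j=J$, we have $\|Q_Jf_{J-1}\|_\infty\le1\le h_J$. ∎

### A.3 Proof of Lemma 3

By (1) and $\pi_j\ge1/2$,

$$|X_{j-1}-X_j|\le2|\langle\varphi_j,a_j(X_{j-1})\rangle|\le4dr_j .$$

Properties (a) and (b) give $\|q_j\|_\infty\le h_j+224dn\,r_j\le2h_j$.

Substitute $dy=\pi_i(x)\,dx$, integrate by parts, and use (d):

$$\int_0^1f_i(X_i)\,dy=\int_0^1f_i\,dx+\sum_{j>i}\Big(\int_0^1f_i'a_j^\top dx\Big)\varphi_j=\int_0^1f_i\,dx+\sum_{j>i}Q_j^{-1}\varphi_j .$$

Subtracting consecutive identities proves the claim, with $b_j=Q_j\int_0^1(f_{j-1}-f_j)$. ∎

### A.4 Good Points

Let $\partial$ range over the $n+1$ partial derivatives in $\theta$ and in the coordinates of $\varphi$. Define

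$$v=\frac1N\sum_i\frac{\|w'(x_i)\|_1}{k\,\pi_0(x_i)},\qquad \kappa=\max\Big\{4\max_j\frac{\|Z_j\|_\infty}{r_j},\ 8\max_\partial\|\partial Z\|_1,\ 2|v-1|\Big\}.$$

Call $(\theta,\varphi)$ *good* if $\kappa(\theta,\varphi)\le1$. Put $K=n^2(J+d^2)$.

**Lemma 4.** *For each fixed $\theta$ and $\varphi\in B$, $\Pr[\kappa>1/2]\le\exp(Cn-cN/K)$.*

*Proof.* All the quantities are symmetric in the phases, so we may ignore the sorting. By Lemma 3, $Z$ and $\partial Z$ are centered averages of $N$ independent terms.

Since $\|q_j\|_\infty\le2h_j$, Hoeffding's inequality shows that a coordinate of $Z_j$ exceeds $r_j/8$ in size with probability at most $2\exp(-cN/(dn)^2)$.

Equation (1) gives $|\partial X_i|\le4$. With (b) and $\pi_i\le3/2$, this yields

$$\|\partial q\|_1\le448nJ,\qquad\int_0^1\|\partial q\|_1\,dy\le12n. \tag{7}$$

For a sign vector $u$, the variable $\langle u,\partial q\rangle$ therefore has size at most $448nJ$ and variance at most $Cn^2J$. Bernstein's inequality and a union bound over $u$ give $\Pr[\|\partial Z\|_1>1/16]\le2^n\exp(-cN/(n^2J))$.

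The terms of $v$ have mean $\int_0^1\|w'\|_1/k=1$ and lie in $[0,112n]$. So $\Pr[|v-1|>1/4]\le2\exp(-cN/n^2)$. A union bound completes the proof. ∎

**Lemma 5.** *At a good point with $\varphi$ in the interior of $B$, $\det(I+\partial_\varphi Z)>0$. The level set of $\varphi+Z$ through this point is locally a graph over $\theta$, and at the point*

$$\frac5{7\pi_0(x_i)}\le\frac{dx_i}{d\theta}\le3 .$$

*Proof.* The $\ell_1$ operator norm of $\partial_\varphi Z$ is at most $1/8$. This gives the first two claims, and $\|d\varphi/d\theta\|_1\le(1/8)/(7/8)=1/7$. Differentiating (1) gives

$$\frac{dx_i}{d\theta}=\frac{1+\sum_j\langle d\varphi_j/d\theta,\,a_j(x_i)\rangle}{\pi_0(x_i)},$$

and the numerator lies in $[5/7,9/7]$. ∎

### A.5 Proof of Theorem 1

Pad every load to $W$. This at most doubles $m$, and we may take $\Lambda$ to be the padded number of operators. Thus $J\le Ck\log m$, $n\le Ck^2\log m$ and $K\le Ck^6\log^3m$.

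**With preemption.** By (1), property (e) and the lower bound on $h_j$, the function $\kappa$ is $(nm)^C$-Lipschitz on $[0,1]\times B$, for every choice of phases. Take a net with $(nm)^{Cn}$ points, fine enough that $\kappa\le1/2$ on the net implies $\kappa\le1$ everywhere. By Lemma 4, all points are good with probability at least $1/2$ whenever $N\ge CKn\log(nm)$. Since $k\le m$, this threshold is at most $Ck^8\log^5m$. Fix such phases.

For each $\theta$, the map $\varphi\mapsto-Z(\theta,\varphi)$ sends $B$ into its interior and is a $1/8$-contraction in $\ell_1$. Its fixed point $\varphi(\theta)$ is unique, 1-periodic and smooth. By (3), $S$ is constant. By Lemma 5, every lane moves forward. The monotonicity and periodicity of $X_0$ give $x_1\ge\dots\ge x_N\ge x_1-1$. Start at the value $\theta_0$ with $x_1=0$, and apply Lemma 1 with $\alpha=0$.

**Without preemption.** Since $S$ is constant, every resource receives the same amount $\tau(\theta)$ of work between $\theta_0$ and $\theta$. Regard $\tau$ as time. By Lemma 5,

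$$\frac{d\tau}{d\theta}=\frac1k\sum_i\|w'(x_i)\|_1\frac{dx_i}{d\theta}\ge\frac57Nv\ge\frac N3 .$$

The first half of an arc has length at least $1/(28nm)$ and is crossed with $dx_i/d\theta\le3$. So each lane pauses for time at least $N/(252nm)$ before each operator. Let $p$ be the longest duration of a real operator. Since the loads are 1, $mp\le2k\rho$. If also $N\ge504nk\rho$, every pause lasts at least $p$.

Give each real operator instance a release time and a deadline: the times at which its lane enters and leaves the second half of its arc. On any resource, the instances whose windows lie within an interval have total duration at most the length of that interval. Whenever a resource is free, let it run to completion the released instance with the earliest deadline.

Every instance is then at most $p$ late. To see this, suppose that an instance with deadline $D$ finishes at time $\tau_1$. Let $[\tau_0,\tau_1]$ be the longest interval during which the resource continuously runs instances with deadlines at most $D$. Just before $\tau_0$, it was idle or was running an instance with a later deadline. So all instances run in $[\tau_0,\tau_1]$ were released no earlier than $\tau_0-p$. Hence $\tau_1-\tau_0\le D-\tau_0+p$.

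The pauses absorb this lateness, so precedence and staleness are respected. Finally, $\tau(\theta+1)=\tau(\theta)+N$. The first $t$ iterations therefore have deadlines at most $N(\lceil t/N\rceil+1)$, and $\mathrm{fin}(t)\le t+2N+p\le t+3N$. ∎

### A.6 Proof of Theorem 2

Pad every load to $(1+\varepsilon/2)W$ with one dummy operator per resource. We may take $\Lambda=3/\varepsilon$. With $\ell=\log(1/\varepsilon)$, we have $n\le Ck^2\ell$ and $K\le Ck^6\ell^3$.

**The equation.** Let $\Phi:\mathbb R^n\to B$ be a smooth map that acts on each coordinate separately, has slopes in $[0,1]$, and is the identity on $B/2$. On $(\mathbb R/\mathbb Z)\times\mathbb R^n$, put $\varphi=\Phi(\psi)$ and

$$H(\theta,\psi)=\psi+Z(\theta,\varphi).$$

Draw $z$ uniformly from $B/8$, and let $\Gamma=H^{-1}(z)$. Call $(\theta,\psi)$ *bad* if $(\theta,\varphi)$ is not good. Let $\beta$ be the Euclidean length of the bad part of $\Gamma$.

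**The bad part is short.** The coarea formula [23] states that, for every Borel set $A$,

$$\int_{\mathbb R^n}\mathrm{length}\big(A\cap H^{-1}(z)\big)\,dz=\int_A\sqrt{\det(DH\,DH^\top)} .$$

By (7), each column of $DH$ has $\ell_1$ norm at most $Cn^2$. The integrand on the right is therefore at most $(Cn^3)^n$.

Since $\|Z_j\|_\infty\le4h_j$, every point of $H^{-1}(B/8)$ has $\psi\in\prod_j[-5h_j,5h_j]^d$. The volume of this box is at most $(Cn^2)^n$ times that of $B/8$. The scales $h_j$ cancel in this ratio, which is why $m$ does not enter. Apply the formula to the bad points of $H^{-1}(B/8)$, and average over the phases. Lemma 4 gives

$$\mathbb E\beta\le(Cn^5)^n\exp(Cn-cN/K).$$

Take $N=\lceil CK(n\log(2n)+\log(k/\varepsilon))\rceil$, which is at most $Ck^8\ell^4\log(k\ell)$. By Sard's theorem [24], almost every $z$ is a regular value of $H$. So we can fix phases and a regular value $z\in B/8$ with

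$$\beta\le\frac{\varepsilon}{2400kn^2}.$$

**Some component winds forward.** The set $\Gamma$ is a finite union of smooth closed curves. Orient them by the vector of signed maximal minors of $DH$, whose $\theta$-component is $\det\partial_\psi H$. Their total winding number in $\theta$ is the signed count of solutions of $H(\theta,\cdot)=z$ for a generic $\theta$. This count is the Brouwer degree of $H(\theta,\cdot)$. It equals 1, because that map differs from the identity by a bounded map.

Some component therefore has winding number $\nu\ge1$. Traverse it repeatedly at unit speed, lifting $\theta$ to $\mathbb R$. Each $x_i$ gains $\nu$ per traversal. By (1), its speed is at most $5\sqrt n$ in absolute value.

At a good point, $\|\psi_j\|_\infty\le r_j/8+r_j/4<r_j/2$, so $\varphi=\psi$ nearby. By Lemma 5, $\theta$ and all the $x_i$ are increasing there. Each lane therefore moves backward by at most $5\sqrt n\,\beta$ per traversal.

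On $\Gamma$ we have $\varphi+Z=z-(\psi-\varphi)$, whose derivative vanishes at good points. By (3) and (a), the variation of $S$ per traversal is at most $2N\sqrt n\,\beta$.

**Removing backward motion.** Replace each $x_i$ by its running maximum $\bar x_i$ over the infinite past. This preserves the order of the lanes and the gain of $\nu$ per traversal.

On each maximal interval where $\bar x_i>x_i$, the net change of $x_i$ is zero. So $x_i$ travels a total distance of at most $10\sqrt n\,\beta$ per traversal on these intervals. Elsewhere, the derivatives of $x_i$ and $\bar x_i$ agree almost everywhere. Since $\|f'\|_\infty\le56kn$, the variation of $\sum_if(\bar x_i)$ per traversal is at most

$$N\big(2\sqrt n+560kn^{3/2}\big)\beta\le N\varepsilon/4 .$$

Start where $\bar x_1=0$, and apply Lemma 1 with $\alpha=\varepsilon/4$. The theorem follows from $(1+\varepsilon/2)(1+\varepsilon/4)\le1+\varepsilon$. ∎

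### A.7 Proofs of the Corollaries

Corollary 1 combines Theorems 2 and 3.

For Corollary 2, apply Theorem 2 with $\varepsilon=1/T$. At least $T'=T-3s-4$ iterations finish by time $TW$, and $s^2=O(\log^9T)$.

We may assume that every operator, including the weight update, serves the iterations in order. To arrange this, keep the times at which the operator runs, and always serve the earliest iteration that still needs it. Its $t$-th start can only move later and its $t$-th completion can only move earlier. Precedence and staleness are therefore preserved.

For $\eta\le1/L$, smoothness gives the standard inequality [1, Lemma 1]

$$\mathbb E_tF(\mathbf x_t)\le F(\mathbf x_{t-1})-\frac\eta2\|\nabla F(\mathbf x_{t-1})\|^2+\frac\eta2\|\nabla F(\mathbf x_{t-1})-\mathbb E_tg_t\|^2+\frac{L\eta^2\sigma^2}2,$$

where $\mathbb E_t$ conditions on the earlier samples. The bias has norm at most $L\eta sG$. Summing over $t$ bounds the average in the corollary by

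$$\frac{2R_0}{\eta T'}+L\eta\sigma^2+L^2\eta^2s^2G^2 .$$

The last term is $O(s^2/T)$, and replacing $T'$ by $T$ costs $O(s/T^{3/2})$. ∎

## B Proof of Theorem 3

The notation in this appendix is local. Consider a chain on two resources with equal loads, repeated periodically. Measure position by work, so that the imbalance $f$ has slope $+1$ on the first resource and $-1$ on the second.

A *motion* consists of continuous, nondecreasing, piecewise linear functions $x_1,\dots,x_N$ on a bounded time interval. Its *work* $A$ is the total distance covered. As before, $S=\sum_if(x_i)$, and $\mathrm{TV}$ denotes total variation.

**Proposition 1.** *Let $N\ge1$ and $\varepsilon=2^{-5000N}$. There are such a chain and a finite number $C_0$ for which every motion satisfies $\mathrm{TV}(S)\ge\varepsilon A-C_0$.*

The idea is to pick a random unit of work and ask which lane performs it. We reveal the positions of the lanes at finer and finer scales. Keeping $S$ nearly constant forces these revelations to leak information about the chosen lane, and at most $\log N$ nats can leak.

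### B.1 The Chain

Let $J=4096N$, $K=16N$ and $L=8N^2$, so that $K^2=32L$. Take a complete binary tree of depth $JL$, and divide its levels into $J$ phases of $L$ levels each. Phase $j$ has a barrier $\Delta_j=2^{j-J}$ and a step $\delta_j=\Delta_j/K$.

Assign a slope $M(v)$ to every node, starting with 0 at the root. An internal node $v$ in phase $j$ is *active* if $|M(v)|\le\Delta_j-\delta_j$. Its children $v^\pm$ have slopes $M(v)\pm\delta_j$ if it is active, and $M(v)$ otherwise. Thus $|M|\le\Delta_j/2$ at the start of phase $j$, and $|M|\le\Delta_j$ through its end.

List the nodes as $v_1,v_2,\dots$ in order of depth. For a large even integer $R$, give $v_r$ a pattern of length $\lambda_r=R^{-r}$:

- The pattern of a leaf consists of an operator on the first resource followed by one on the second. They take the fractions $(1\pm M)/2$ of its length, and an empty operator is omitted.
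- The pattern of an internal node $v$ has its first half filled with copies of the pattern of $v^+$, and its second half with copies of the pattern of $v^-$.

The mean slope of $f$ on the pattern of $v$ is $M(v)$. The chain is the pattern of the root, so its two loads are equal.

### B.2 A Limiting Distribution

With half-open intervals, every position determines a path from the root to a leaf. For $r$ between 0 and the number of internal nodes, its *$r$-label* is the first node on this path outside $\{v_1,\dots,v_r\}$. The line splits into intervals of length at least $\lambda_r/2$ on which the $r$-label is constant. Each consists of copies of the pattern of that label, which has length at most $\lambda_{r+1}$.

Given a motion, choose a lane $I$ and a time $u$ with joint density $\dot x_I(u)/A$. Let $\chi=f'(x_I(u))$, and let $\mathbf v$ list the leaves of all the lanes at time $u$. Let $\mathcal G_r$ be the $\sigma$-field generated by their $r$-labels, and let $M^r$ be the slope of the $r$-label of lane $I$.

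Time splits into at most $2A/\lambda_r+N+1$ intervals, in each of which every lane stays within one of the intervals above. In such a time interval, a lane crosses whole copies of a pattern and at most two partial copies. Hence, for every atom $E$ of $\mathcal G_r$ and every lane $i$,

$$\big|\mathbb E[(\chi-M^r)\mathbf 1_E\mathbf 1\{I=i\}]\big|\le\frac{4\lambda_{r+1}}A\Big(\frac{2A}{\lambda_r}+N+1\Big)\le\frac8R+\frac{4(N+1)}A .$$

Integrating $\dot S$ separately over the times with each value of $\mathbf v$ also gives $\mathbb E\big|\mathbb E[\chi\mid\mathbf v]\big|\le\mathrm{TV}(S)/A$.

Suppose that Proposition 1 is false. Then, for every even $R$, some motion has $A\ge R$ and $\mathrm{TV}(S)\le\varepsilon A$. The triple $(I,\mathbf v,\chi)$ takes values in a finite set that does not depend on $R$. Along a subsequence, its law converges to a law satisfying

$$\mathbb E[\chi\mid\mathcal G_r,I]=M^r\quad\text{for all }r,\qquad\qquad\mathbb E\big|\mathbb E[\chi\mid\mathbf v]\big|\le\varepsilon. \tag{8}$$

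We show that no such law exists.

### B.3 Entropy Decrement

Let $\mathcal F_h$ be generated by the depth-$h$ nodes of all the lanes. Let $H_j$ be the conditional entropy of $I$ given $\mathcal F_{jL}$, in nats. Fix a phase $j$, and write $\Delta=\Delta_j$ and $\delta=\delta_j$.

**One step.** At a level $h$ of this phase, the lanes that share a node form a group. List the groups as $A_1,\dots,A_N$ in the order of their nodes, with empty groups at the end. Let $\mathcal F_{h,b}$ be generated by $\mathcal F_h$ and the next nodes of the lanes in $A_1,\dots,A_b$. Thus $\mathcal F_{h,0}=\mathcal F_h$ and $\mathcal F_{h,N}=\mathcal F_{h+1}$. Every atom of $\mathcal F_{h,b}$ is an atom of some $\mathcal G_r$, so the first identity in (8) applies to these fields too.

Fix $b$, and write $\mathcal H=\mathcal F_{h,b-1}$ and $\mathcal H'=\mathcal F_{h,b}$. Let $M$ and $M'$ be the slopes of the last revealed node of lane $I$ before and after this step. Set $\sigma=\pm1$ if $A_b$ is nonempty, its node $v$ is active, and all its lanes go to the same child $v^\pm$. Otherwise set $\sigma=0$.

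Let $B_{h,b}=\{I\in A_b,\ \sigma\ne0\}$. Then $\sigma(M'-M)=\delta\mathbf 1_{B_{h,b}}$, so

$$\delta\Pr[B_{h,b}\mid\mathcal H]=\mathbb E[\sigma M'\mid\mathcal H]-\mathbb E[\sigma\mid\mathcal H]\,\mathbb E[M\mid\mathcal H]-\mathrm{Cov}(\sigma,M\mid\mathcal H).$$

The variable $\sigma$ is $\mathcal H'$-measurable. By (8), $\mathbb E[M'\mid\mathcal H']=\mathbb E[\chi\mid\mathcal H']$ and $\mathbb E[M\mid\mathcal H]=\mathbb E[\chi\mid\mathcal H]$. Each of the first two terms on the right therefore has $L^1$ norm at most $\varepsilon$.

On an atom of $\mathcal H$, $M$ is a function of $I$ and $|M|\le\Delta$. Let $\iota$ be the mutual information between $I$ and $\mathcal H'$ on that atom. Pinsker's inequality bounds the covariance in absolute value by $\Delta\sqrt{2\iota}$. So

$$\Pr[B_{h,b}\mid\mathcal H]\le K\sqrt{2\iota}+\zeta,\qquad\text{where }\zeta\ge0\text{ and }\mathbb E\zeta\le2\varepsilon/\delta .$$

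Since a probability is at most 1, its square is at most $2K^2\iota+2\zeta$. Summing over the $NL$ steps of the phase and using the chain rule gives

$$\Sigma:=\sum_{h,b}\mathbb E\big[\Pr[B_{h,b}\mid\mathcal F_{h,b-1}]^2\big]\le2K^2(H_{j-1}-H_j)+\frac{4NL\varepsilon}\delta. \tag{9}$$

**A lower bound on $\Sigma$.** Let $\mathcal F=\mathcal F_{(j-1)L}$ and $B_h=\bigcup_bB_{h,b}$. Let $\nu$ be the number of levels $h$ of the phase at which $B_h$ occurs. We have

$$\Pr[B_{h,b}\mid\mathcal F_h]=\sum_{i\in A_b}\Pr[B_h,\,I=i\mid\mathcal F_h].$$

Jensen's inequality, followed by Jensen's and the Cauchy–Schwarz inequalities, gives

$$\Sigma\ge\sum_h\mathbb E\sum_i\Pr[B_h,\,I=i\mid\mathcal F_h]^2\ge\frac1L\,\mathbb E\sum_i\mathbb E[\nu\mathbf 1\{I=i\}\mid\mathcal F]^2. \tag{10}$$

The event $B_h$ fails only if the node of lane $I$ is inactive or its group splits. Its group can only shrink, so it splits at most $N-1$ times.

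By (8), the slope of lane $I$ is a martingale with respect to the fields generated by $\mathcal F_h$ and $I$. Its steps have size at most $\delta$. If it becomes inactive, it ends the phase at distance at least $\Delta/2-\delta\ge\Delta/4$ from where it began. Given $\mathcal F$ and $I$, Chebyshev's inequality bounds the probability of this by $16L/K^2=1/2$.

Hence $\mathbb E[\nu\mid\mathcal F,I]\ge(L-N)/2\ge L/4$. For any distribution $p$ with entropy $H(p)$, we have $\sum_ip_i^2\ge e^{-H(p)}$. So (10) and Jensen's inequality give

$$\Sigma\ge\frac L{16}\,\mathbb E\sum_i\Pr[I=i\mid\mathcal F]^2\ge\frac L{16}e^{-H_{j-1}}. \tag{11}$$

**The contradiction.** Our constants satisfy $\varepsilon\le\delta_1/(128N^2)$, and $e^{-H_{j-1}}\ge1/N$. The last term of (9) is therefore at most half of the right side of (11). Using $K^2=32L$, we obtain

$$H_{j-1}-H_j\ge2^{-11}e^{-H_{j-1}} .$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, it follows that $e^{H_j}\le e^{H_{j-1}}-2^{-12}$. After $J=2^{12}N$ phases, $e^{H_J}\le e^{H_0}-N\le0$, which is impossible. This proves Proposition 1. ∎

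### B.4 From Motions to Schedules

Let $k'=\lfloor k/2\rfloor$, and apply Proposition 1 with $N=\lceil2(s+1)/k'\rceil$. Build a chain of $k'$ consecutive sections, each on its own pair of resources. Each section repeats the chain of Proposition 1 the same large number of times, so every resource has the same load $W$.

Take a schedule with staleness $s$, and let $T=\mathrm{fin}(t)$. At most $t+s$ iterations start before $T$. Cut $[0,T]$ whenever an iteration starts or finishes a section. This gives at most $2k'(t+s)+1$ intervals. In each of them, at least half of the sections hold at most $N$ iterations.

Consider such a section during an interval of length $u$. Its iterations form a motion, after adding stationary lanes if necessary. Let $A$ be the work of this motion, and let $D=2u-A$ be the total idle time of the two resources. The imbalance changes only when exactly one resource is busy, so $D\ge\mathrm{TV}(S)\ge\varepsilon A-C_0$. Hence $D\ge\varepsilon u-C_0$.

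Summing over sections and intervals,

$$2k'(T-tW)\ \ge\ \frac{k'\varepsilon T}2-k'C_0\big(2k'(t+s)+1\big).$$

Since $T\ge tW$, letting $t\to\infty$ shows that the stall is at least $\varepsilon/4-k'C_0/W$. Choose enough repetitions that $k'C_0/W\le\varepsilon/8$. The stall is then at least $2^{-5000N-3}\ge\exp(-C(1+s/k))$. ∎

## C Discussion

The results have the following limits.

- They are asymptotic. The constants are large, and the exponents of $k$ and $\log(1/\varepsilon)$ in the upper and lower bounds do not match. We report no experiments.
- They concern the depth of staleness. They do not minimize the number of stale layers, which is the objective that SAPipe uses at depth one.
- Durations are deterministic and memory is not constrained. A schedule may hold activations and weight versions for $s+1$ iterations.
- The chains in Theorem 3 are very long and have many time scales. A given model may need much less staleness than the worst case.
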